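# Two particles suffice: consistency, exact rate and limit law of nested hybrid filters with a fixed number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested hybrid filter learns the static parameters of a dynamical model by jittering, weighting and resampling $N$ parameter values, each carrying its own state filter. Existing error bounds vanish only as $N\to\infty$, whereas in online use $N$ is fixed and the number $n$ of observations grows. We analyse this second regime for a stable deterministic second layer, with stratified or systematic resampling at every step. This includes a randomized form of the sequential quasi-Monte Carlo filter of Pérez-Vieites, Mariño and Míguez. Let the jitter have size $n^{-\alpha}$. For every $N\ge2$, every parameter dimension and every $\alpha<3/4$, the particles converge almost surely to a local maximizer of the log-likelihood rate. If there is a single critical point, the error is $n^{-\alpha/3+o(1)}$. Consistency fails for $3/4<\alpha\le1$. We also prove a central limit theorem. It shows that the covariance reported by the filter is of a smaller order than the true error covariance, and how to correct it.

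## I. Introduction

A forecasting system that calibrates itself online must process an unlimited stream of data on a fixed budget. A standard method keeps a cloud of parameter values, perturbs them slightly, weights them with the newest observation and resamples [2–4]. The nested hybrid filter (NHF) of [1] makes this affordable for large models by attaching a Gaussian filter to each value. Its user needs to know whether the algorithm, with the number of particles actually available, eventually finds the parameter.

### A. State of the art

The known guarantees concern other limits.

- *Fixed horizon.* The nested particle filter [5] and the Monte Carlo NHF [1] have errors of at most $c_n/\sqrt N$. In the experiments of [1], the most accurate method combines sequential quasi-Monte Carlo (SQMC) [7] with extended Kalman filters. The theorem in [1] does not cover it.
- *Uniformity in time.* Crisan and Míguez [6] assume that the parameter posterior forgets its initial condition. Their bound on the long-run error vanishes as $N\to\infty$.
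- *Infinitely many particles.* Gerber and Douc [8] and Chen et al. [9] prove consistency of the exact recursion with vanishing jitter. For $N$ particles, [9] gives a bound $C_n/\sqrt N+o(1)$ and conjectures that $C_n$ is tight. Even this would leave a term $N^{-1/2}$.

Other algorithms converge at fixed cost, and faster than the one studied here. Recursive maximum likelihood [11] uses derivatives of the filter. The method of Gerber and Heine [10], for independent data, renews its support at increasingly rare times.

The closest work on resampling is by Chopin, Singh, Soto and Vihola [12]. They show that, for nearly equal weights, versions of stratified and systematic resampling seldom change the cloud. They derive jump-diffusion limits for fixed $N$ on finite time intervals. Their observation is our starting point.

### B. Contribution

We fix $N\ge 2$ and prove strong consistency (Theorem 1), the exact error exponent and a threshold at $\alpha=3/4$ (Theorem 2), and a Gaussian limit law (Theorem 3). The data may be dependent, the model misspecified and the second layer biased. The analysis accounts for the filter state that each particle inherits from ancestors with different parameters. To our knowledge, this is the first consistency theorem with fixed $N$ for a filter that jitters and resamples at every step.

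The following heuristic explains the exponents. Suppose the jitter has size $\sigma$ and the cloud has width $\delta$. The weights differ by about $\delta$, so resampling acts once every $1/\delta$ steps. Meanwhile jitter spreads the cloud by $\sigma/\sqrt\delta$. Hence $\delta=\sigma^{2/3}$. The centre follows the likelihood gradient with gain $\delta^2$, against noise of variance $\sigma^2$. Its mean square error is therefore $\sigma^2/\delta^2=\sigma^{2/3}$, which vanishes with $\sigma$.

For multinomial resampling the same heuristic gives $\delta^2\approx N\sigma^2$, and a mean square error $1/N$ whatever $\sigma$ is. This is Lande's balance between selection and genetic drift [13], which we neither prove nor use.

### C. Organization of the paper

Sections II and III describe the model and the algorithm. Section IV states the theorems, Section V computes constants for a scalar parameter, and Section VI concludes. The theorems are proved in the appendices.

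### D. Notation

The parameter $\theta$ lies in a compact box $D\subset\mathbb R^d$. The map $\mathsf F:\mathbb R^d\to D$ folds each coordinate by reflection at the faces. We write $(f,\mu)=\int f\,d\mu$, and $\|\cdot\|_p$ for the $L_p$ norm. Positive constants $c,C$ may change from line to line. They may depend on $N$ and the model, but not on time.

## II. Dynamical model and problem statement

### A. State space models

Consider a model $x_n\sim p(x_n|x_{n-1},\theta)$, $y_n\sim p(y_n|x_n,\theta)$, which need not have generated the data. The *second layer* is a deterministic recursion. From a filter state, a parameter value and an observation, it returns a new filter state and an approximate predictive likelihood. Kalman-type filters are examples. A randomized filter also has this form if all particles share its random numbers, which we then count as part of $y_n$.

Start this recursion from a fixed state and run it on $y_{n-r+1},\dots,y_n$, using parameter $\vartheta_j$ at time $n-j$. Let $g_{n,r}(\vartheta_0,\dots,\vartheta_{r-1})$ be the logarithm of the last likelihood returned, and put $g_{n,0}=0$.

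**A.1.** The sequence $(y_n)_{n\in\mathbb Z}$ is stationary and exponentially $\beta$-mixing. The $g_{n,r}$ are $C^3$, and all partial derivatives of $g_{n,r+1}-g_{n,r}$ of orders $0$ to $3$ are bounded by $L_n\rho^r$. Here $\rho<1$, and $L_n=L(y_n,y_{n-1},\dots)\ge1$ has finite moments of all orders.

Thus the state filter forgets its past. No forgetting is required of the parameter posterior.

### B. Problem statement

Define
$$
l_{n,r}(\theta)=g_{n,r}(\theta,\dots,\theta),\qquad l_n=\lim_{r\to\infty}l_{n,r},\qquad \ell(\theta)=\mathbb E\,l_0(\theta).
$$
The function $\ell$ is the log-likelihood rate of the second layer, and it is $C^3$. For an exact filter in a correct, identifiable model, its maximizer is the true parameter. Otherwise the maximizer is the value with which the second layer predicts best. We ask whether a fixed number of particles can locate it, and how quickly.

## III. Nested hybrid filtering

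Fix $N\ge2$, $\sigma_1>0$ and $0<\alpha\le1$, and set
$$
\sigma_n=\sigma_1n^{-\alpha},\qquad \delta_n=\sigma_n^{2/3}.
$$

**Algorithm 1.** Choose $\theta_0^1,\dots,\theta_0^N\in D$ independently of the data. For $n\ge1$:

1. *Jittering.* Set $\bar\theta_n^i=\mathsf F(\theta_{n-1}^i+\sigma_n\xi_n^i)$.
2. *Weighting.* Advance the filter of particle $i$ with $(\bar\theta_n^i,y_n)$. If $g_n^i$ is the resulting log-likelihood, set $w_n^i\propto e^{g_n^i}$.
3. *Resampling.* Replace particle $i$, together with its filter, by $O_n^i$ copies, where $\sum_iO_n^i=N$. Call the new parameters $\theta_n^1,\dots,\theta_n^N$.

The outputs are the empirical measure $\mu_n^N$ of the particles, its mean $\hat\theta_n$ and its covariance $P_n$. A step is *idle* if every $O_n^i=1$, and *active* otherwise.

**A.2.** (i) The arrays $\xi_n=(\xi_n^1,\dots,\xi_n^N)$ have a common law with all moments finite. Each is independent of the data and of the earlier steps. Each $\xi_n^i$ has mean $0$ and covariance $I$, and the covariance of the whole array is nonsingular.

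(ii) Given the data and everything preceding the resampling at time $n$,
$$
\mathbb E\,O_n^i=Nw_n^i,\qquad \mathbb P(\text{step }n\text{ is active})\le C\max_i|w_n^i-1/N|.
$$

Stratified and systematic resampling satisfy (ii), in any order of the particles. Indeed, with cumulative weights $W_i$, the uniform point in the $i$th stratum misses the $i$th particle with probability at most $|NW_{i-1}-(i-1)|+|NW_i-i|$.

The SQMC-NHF [1, Algorithm 2], including its Hilbert sort, satisfies A.2 when it uses folded Gaussian jitter and a freshly scrambled Sobol' net of $N=2^m$ points at each step. Under Owen's scrambling [16], each coordinate has one point in every interval $[(i-1)/N,i/N)$. The offsets within these intervals are independent uniforms, independent also of the assignment of points to intervals. The first coordinate therefore performs stratified resampling. The Gaussian quantiles of the other coordinates give an independent array satisfying (i).

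## IV. Convergence analysis

We need the data to distinguish parameter values, and $\ell$ to have nondegenerate critical points.

**A.3.** (i) $\mathbb P(v\cdot\nabla l_0(\theta)\ne0)>0$ for all $\theta\in D$ and $v\neq0$.

(ii) For $\theta\ne\theta'$, the variable $\sup_j\big|\sum_{k=1}^j(l_k(\theta)-l_k(\theta'))\big|$ is not essentially bounded.

**A.4.** The critical points of $\ell$ are interior and have nonsingular Hessians. On each face of $D$, the inward normal derivative of $\ell$ is nonnegative.

### A. Consistency and rate

**Theorem 1.** Assume A.1–A.4 and $\alpha<3/4$. Almost surely there is a local maximizer $\theta_\infty$ of $\ell$ such that
$$
\max_i|\theta_n^i-\theta_\infty|\le n^{-\alpha/3+o(1)}.
$$
In particular, if $\ell$ has only one local maximum, Algorithm 1 is strongly consistent for every $N\ge2$.

**Proof:** See Appendices A and B. ∎

There is no condition linking $N$ and $d$. The result also gives state prediction. If the state estimates of the second layer obey the bounds in A.1, the argument for (A1) below puts them within $n^{-\alpha/3+o(1)}$ of those obtained by using $\theta_\infty$ from the start.

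**Theorem 2.** Assume A.1–A.4, and let $\theta^*$ maximize $\ell$.

(a) If $\alpha\le3/4$, then $\|\hat\theta_n-\theta^*\|_2\ge n^{-\alpha/3-o(1)}$.

(b) If $\alpha<3/4$ and $\theta^*$ is the only critical point, then $\|\hat\theta_n-\theta^*\|_p=n^{-\alpha/3+o(1)}$ for every $2\le p<\infty$.

(c) If $\alpha>3/4$, then $\liminf_n\|\hat\theta_n-\theta^*\|_2>0$.

(d) For every $\alpha$, $\mathbb E\operatorname{tr}P_n\le n^{-4\alpha/3+o(1)}$.

**Proof:** See Appendix B. ∎

The supremum of the error exponents over these schedules is thus exactly $1/4$. By (d), $P_n$ understates the mean square error by a factor that grows polynomially in $n$.

### B. Limit law

The *shape* of a cloud is its array of deviations from the mean. It belongs to $\mathsf Z=\{z\in(\mathbb R^d)^N:\sum_iz^i=0\}$. Put $\mathsf P(z)=N^{-1}\sum_iz^iz^{i\top}$.

**A.5.** Resampling is stratified or systematic. Its order is a scale-invariant function of the shape, locally constant outside a closed Lebesgue-null set $\mathsf N\subset\mathsf Z$. The offspring of the $i$th stratum takes the label of the $i$th particle in this order.

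This covers a fixed order, the natural order when $d=1$, and the Hilbert order after standardizing by the sample mean and standard deviations. For sorted schemes with independent or Latin hypercube jitter, the labelling convention is immaterial. For a scrambled net, it means that jitter is assigned by label rather than by rank.

For $s\in\mathbb R^d$, list $z$ in the resampling order and put $b_i=\sum_{j\le i}s\cdot z^j$. Consider the following moves:

- particle $i+1$ is replaced by a copy of particle $i$ at rate $b_i^+$;
- particle $i$ is replaced by a copy of particle $i+1$ at rate $b_i^-$.

For stratified resampling the moves occur separately. For systematic resampling, all moves with $b_i>t$ occur together at rate $dt$, $t>0$, and likewise all moves with $b_i<-t$. Recentre after each jump and average the rates over $s=\nabla l_0(\theta^*)$. This defines a jump kernel $\mathcal K$ on $\mathsf Z$, with total rate $q(z)\le C|z|$.

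Let $\mathcal A$ generate Brownian motion on $\mathsf Z$ with the covariance of the centred jitter array, and set $\mathcal L=\mathcal A+\mathcal K-q$.

**Theorem 3.** Assume A.1–A.5 and $\alpha<3/4$. Let $\theta^*$ be the only critical point, and put $J=-\nabla^2\ell(\theta^*)$. There is exactly one probability measure $\nu_N$ on $\mathsf Z$ with finite first moment such that $(\mathcal Lh,\nu_N)=0$ for all $h\in C_c^\infty(\mathsf Z)$. It has a finite third moment, and $\Gamma_N=(\mathsf P,\nu_N)$ is positive definite. Moreover,
$$
\sigma_n^{-1/3}(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Sigma_N),\qquad \Gamma_NJ\Sigma_N+\Sigma_NJ\Gamma_N=I, \tag{1}
$$
and $n^{-1}\sum_{k\le n}P_k/\delta_k^2\to\Gamma_N$ almost surely.

**Proof:** See Appendix C. ∎

Given $J$, or a consistent estimate of it, one run therefore yields asymptotically valid confidence regions. For $d=1$, the variance to report is $\sigma_n^2/(2J\bar P_n)$, where $\bar P_n=\delta_n^2n^{-1}\sum_{k\le n}P_k/\delta_k^2$. For a given jitter, the true variance is *inversely* proportional to the variance of the cloud.

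## V. A scalar parameter

**Proposition 1.** In Theorem 3, take $d=1$, independent jitters and the natural order. Put $\kappa=\mathbb E|l_0'(\theta^*)|$. Then
$$
\Gamma_2=\tfrac34\operatorname{Ai}(0)\,(2/\kappa)^{2/3},\qquad \Gamma_N\ge\Big(\frac N{16\kappa}\Big)^{2/3},
$$
where $\operatorname{Ai}$ is the Airy function. For systematic resampling, also $\Gamma_N\le(N/(2\kappa))^{2/3}$, so the asymptotic variance of $\hat\theta_n$ has order $(\sigma_n/N)^{2/3}$.

**Proof.** For $N=2$, the gap $x=z^1-z^2$ has generator $h''(x)+\frac\kappa2|x|(h(0)-h(x))$. Its invariant density is proportional to $\operatorname{Ai}((\kappa/2)^{1/3}|x|)$. Now use $\mathsf P=x^2/4$, $\int_0^\infty\operatorname{Ai}=1/3$ and $\int_0^\infty x^2\operatorname{Ai}(x)\,dx=\operatorname{Ai}(0)$.

For general $N$, each jump amounts to moving one particle in the direction of $s$. By unbiasedness, the sum of rate times distance over all jumps is $N|s|\mathsf P$. Since $\mathbb Es=0$, jumps give no drift to empirical averages before recentring.

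Take $h=|N^{-1}\sum_je^{\mathrm itz^j}|^2$ with $t>0$. The inequalities $|e^{\mathrm ia}-e^{\mathrm ib}|^2\le2|a-b|$ and $\cos x\ge1-x^2/2$ give
$$
\mathcal Lh\le-t^2(1-1/N-t^2\mathsf P)+2t\kappa\mathsf P/N.
$$
Integrating against $\nu_N$ with $t^2=1/(4\Gamma_N)$ gives the lower bound.

For systematic resampling, the total rate given $s$ is at most $N|s|\sqrt{\mathsf P}/2$. Cauchy–Schwarz then gives $\mathcal L\mathsf P\le1-2\kappa\mathsf P^{3/2}/N$, and Jensen's inequality gives the upper bound. Both test functions are admissible by truncation, since $\nu_N$ has a third moment. ∎

As an example, consider the model with unknown forcing
$$
x_n=ax_{n-1}+\theta+w_n,\qquad y_n=x_n+v_n,
$$
with $|a|<1$, Gaussian noises and stationary data generated at an interior $\theta^*$. Use the steady-state Kalman filter, with gain $K$ and innovation variance $v$, and put $b=a(1-K)$.

The predictor is a linear recursion with coefficient $b$. Thus A.1 holds with $|b|<\rho^2<1$ and $L_n=C(1+\sum_j\rho^j|y_{n-j}|)^2$. Up to a constant,
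$$
l_n(\theta)=-\frac1{2v}\Big(\epsilon_n-\frac{\theta-\theta^*}{1-b}\Big)^2,\qquad \epsilon_n\ \text{i.i.d. }\mathcal N(0,v).
$$
Hence A.3 and A.4 hold, $J=1/(v(1-b)^2)$ and $\kappa=\sqrt{2J/\pi}$. With only two Kalman filters, the estimate of the forcing is strongly consistent and satisfies (1) with
$$
\Sigma_2=\frac{2J^{-2/3}}{3\operatorname{Ai}(0)(2\pi)^{1/3}}\approx1.018\,J^{-2/3}.
$$

## VI. Conclusions

With a stable deterministic second layer and stratified or systematic resampling, a nested hybrid filter has no Monte Carlo error floor. Two particles suffice, and further particles leave the exponent unchanged. The cloud does not represent the estimation uncertainty, but (1) recovers that uncertainty from it.

We prove convergence to a local maximum, and do not decide whether $n^{-1/4}$ is attained at $\alpha=3/4$. The unrandomized Halton points of [1] are not covered, nor are second layers with independent random numbers. We have not verified A.1 for the Lorenz 96 experiments of [1].

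## Appendix A: The width of the cloud

### 1. Outline and conventions

We first show that the cloud contracts to width about $\delta_n$ from any starting configuration. Appendix B shows that its centre climbs $\ell$. Appendix C averages over its shape.

Fix a large $n$, and write $\sigma=\sigma_n$, $\delta=\delta_n$ and $r=\lceil\log^2n\rceil$. Note that $\sigma^2=\delta^3$. Times $k$ are of order $n$, and $k^-=k-2r$. The $\sigma$-algebra $\mathcal F_k$ records the data and the algorithm through step $k$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-p})$ for every $p$. As in [18], $X\prec Y$, or $X=O_\prec(Y)$, means that $|X|\le n^\eta Y$ w.o.p. for every $\eta>0$. Thus $r$, $L_k$ and $\xi_k$ are all $O_\prec(1)$. These bounds survive unions over polynomially many times. They also survive conditional expectations, because all variables below have polynomially bounded moments and all bounds exceed a fixed negative power of $n$.

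We let particles keep their labels at idle steps. This only permutes later jitter arrays in a predictable way.

Two consequences of A.1 are used throughout.

*Forgetting.* Since $g_{k,j}$ does not involve $\vartheta_j$, derivatives of $g_{k,r}$ involving $\vartheta_j$ are bounded by $CL_k\rho^j$. If the last $r$ parameter values in the ancestry of particle $i$ are within $x$ of $\theta$, it follows that
$$
|g_k^i-l_{k,r}(\theta)|\le CL_k(x+\rho^r). \tag{A1}
$$
Also, $L_{k,r}:=1+\|l_{k,r}\|_{C^2}$ is at most $CL_k$ and depends only on $y_{k-r+1:k}$.

*Mixing.* By Markov's inequality, the law of $(y_j)_{j>k-r}$ given $\mathcal F_{k^-}$ is w.o.p. within $n^{-p}$ of its stationary law in total variation, for every $p$.

We also use Freedman's inequality [17]. A martingale started at zero, with increments bounded by $b$, reaches $x$ while its predictable variance is at most $v$ with probability at most $\exp(-x^2/(2v+2bx))$.

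### 2. Contraction

**Lemma 1.** Under A.1–A.3, the diameter of the cloud satisfies $\operatorname{diam}_n\prec\delta_n$.

**Proof.** Fix $0<\beta<2\alpha/3$ and a scale $R$ with $n^{-\beta}\le R\le\operatorname{diam}D$. We find a deterministic $T\le Cr^2/R$ such that, w.o.p.,
$$
\operatorname{diam}_{k_0}\le R\quad\Longrightarrow\quad\operatorname{diam}_{k_0+T}\le R/2.
$$
A chain of $O(\log n)$ such stages lasts $o(n)$ steps. Placed so as to end at time $n$, it gives $\operatorname{diam}_n\le n^{-\beta}$, which proves the lemma.

Call the particles at time $k_0$ *founders*, and the descendants of each founder a *family*. Put $\epsilon=(\alpha-3\beta/2)/2$. Let $\tau$ be the first time a particle is farther than $n^{-\epsilon}R$ from its founder. We may assume $L_k\le n^{\epsilon/2}$ throughout. For $k_0+r<k<\tau$, (A1) and A.2 give
$$
g_k^i=l_{k,r}(\text{founder of }i)+o(R),\qquad \mathbb P(k\text{ active}\mid\text{data, past})\le CL_{k,r}R. \tag{A2}
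$$

*Families stay near their founders.* Since $TR\prec1$, the number of active steps before $\tau\wedge(k_0+T)$ is $O_\prec(1)$. Between these steps, each particle makes a folded martingale walk. The free walk has oscillation $O_\prec(\sigma\sqrt T)$. In each coordinate, the folded displacement is at most twice this oscillation, as one sees by considering the last reflection in its direction. The total displacement is therefore $O_\prec(\sigma R^{-1/2})$, and $\sigma R^{-1/2}\le Cn^{-2\epsilon}R$. Hence $\tau>k_0+T$ w.o.p.

It remains to show that, if two founders $\theta_A,\theta_B$ are at least $R/4$ apart, then w.o.p. one of their families dies. Write $n_A,n_B$ for the family sizes, with primes after resampling.

Let the stage consist of $r$ blocks, each preceded by a gap of $2r$ steps. We shall define *good* blocks, in terms of the two founders and the functions $l_{k,r}$ in the block, with two properties:

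- under the stationary law, a block is good with probability at least $c$;
- given all the data and the past, a good block produces an extinction, or reaches $\tau$, with probability at least $c$.

By mixing, w.o.p. at least $cr$ blocks are good. The probability that they all fail is at most $(1-c)^{cr}$, as required.

*Case 1: $R\le R_0$, for a small constant $R_0$.* Use blocks of length $\lceil1/R\rceil$, and put $X_k=l_{k,r}(\theta_A)-l_{k,r}(\theta_B)$. By A.3(i) and compactness,
$$
\mathbb E|v\cdot\nabla l_0(\theta)|\ge c|v|\quad\text{for all }\theta,v. \tag{A3}
$$
Thus $\mathbb E|X_k|\ge cR$ and $\mathbb EX_k^2\le CR^2$ under the stationary law. By the Paley–Zygmund inequality, after possibly exchanging $A$ and $B$, the event $\{X_k\ge cR,\ L_{k,r}\le C\}$ has probability at least $c$. Call such a step *favourable*.

Call a block good if it has at least $c'/R$ favourable steps and $\sum L_{k,r}^2\le C'/R$. For suitable constants, Markov's inequality bounds the probability of this event from below. In a good block, the probability bounds in (A2) have a bounded sum. Each is at most $C\sqrt R\le1/2$.

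At a favourable step, (A2) and unbiasedness give
$$
\mathbb E[n_A'n_B-n_B'n_A]\ge cR.
$$
So, with probability at least $cR$, either $B$ dies or $n_A/n_B$ strictly increases. Call this a success. After an extinction or $\tau$, continue with artificial steps obeying the same probability bounds. The probability that exactly $N^2$ favourable steps succeed and all other steps are idle is at least
$$
\binom{\lfloor c'/R\rfloor}{N^2}(cR)^{N^2}\prod_k(1-CL_{k,r}R)\ge c''>0.
$$
The ratio takes at most $N^2$ values while both families live. This event therefore forces an extinction or $\tau$.

*Case 2: $R>R_0$.* By A.3(ii), lower semicontinuity and compactness, there is a fixed block length $j_0$ for which, with probability at least $c$, some partial sum of the $X_k$ exceeds $2\log N+2$ in absolute value. Call such a block good, and name the families so that this sum is positive.

Let $W_A,W_B$ be the total family weights at a step. If either is at most $1/(2N)$, that family dies with probability at least $1/2$. Otherwise the variable
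$$
\frac{n_A'}{NW_A}-\frac{n_B'}{NW_B}
$$
has mean zero and is at most $2N$. It is thus at least $-1/(2Nj_0)$ with probability at least $c$. On that event, if both families survive,
$$
\frac{n_A'}{n_B'}\ge\Big(1-\frac1{2j_0}\Big)\frac{W_A}{W_B}=\Big(1-\frac1{2j_0}\Big)\frac{n_A}{n_B}e^{X_k+o(1)}.
$$
With probability at least $c^{j_0}$, this holds at every step of the block until an extinction or $\tau$. If neither occurred, the ratio would exceed $N$, which is impossible. ∎

This also proves Theorem 2(d).

## Appendix B: Proof of Theorems 1 and 2

### 1. Weighting and resampling

Write $\langle a,b\rangle$ for the empirical covariance of two arrays of length $N$. Write $\langle f,h\rangle_k$ for the covariance of two functions under $\mu_k^N$. By unbiasedness, the mean effect of resampling on the average of $f$ is
$$
S_k(f)=\sum_i(w_k^i-1/N)f(\bar\theta_k^i).
$$

By Lemma 1, all particles at times $k-3r,\dots,k$ are within $O_\prec(\delta)$ of one another. Each step is therefore active with conditional probability $O_\prec(\delta)$. Let $H_k$ be the event that some step in $(k^-,k)$ is active. Then $\mathbb P(H_k|\mathcal F_{k^-})\prec\delta$.

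**Lemma 2.** Let $f$ and $\Lambda$ be $\mathcal F_{k^-}$-measurable and polynomially bounded, with $\Lambda\ge n^{-C}$. Suppose $|\nabla f|+\delta|\nabla^2f|\prec\Lambda$ on the convex hull of the particles at times $k^-,\dots,k$. Then
$$
\mathbb E[S_k(f)|\mathcal F_{k^-}]=\langle f,\ell\rangle_{k^-}+O_\prec(\Lambda\sigma\delta).
$$
If the cloud at time $k^-$ is at least $\delta$ away from $\partial D$, the error is $O_\prec(\Lambda\delta^3)$.

**Proof.** Expanding the weights gives
$$
S_k(f)=\langle f(\bar\theta_k),g_k\rangle+O_\prec(\Lambda\delta^3).
$$
The covariance is $O_\prec(\Lambda\delta^2)$, so $H_k$ contributes $O_\prec(\Lambda\delta^3)$ to its conditional mean.

Off $H_k$, each particle has moved by $O_\prec(\sigma)$ since time $k^-$. By (A1), the covariance is then $\langle f,l_{k,r}\rangle_{k^-}+O_\prec(\Lambda\sigma\delta)$. Mixing replaces $l_{k,r}$ by $\ell$ in the conditional mean.

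In the interior case, w.o.p. no folding occurs. Off $H_k$, Taylor expansion gives the covariance as $\langle f,l_{k,r}\rangle_{k^-}+Y+O_\prec(\Lambda\sigma^2)$. Here $Y\prec\Lambda\sigma\delta$ is linear in the jitters after $k^-$, with coefficients determined by the data and $\mathcal F_{k^-}$. Its conditional mean is zero, and its contribution on $H_k$ is negligible. ∎

**Lemma 3.** Let $X_k$ be $\mathcal F_k$-measurable, with $X_k\prec\Lambda_k(\sigma+\delta\mathbf 1_{\{k\text{ active}\}})$, where $\Lambda_k\in[n^{-C},C]$ is $\mathcal F_{k^-}$-measurable. Uniformly over intervals $I\subset[n/2,n]$,
$$
\sum_{k\in I}\big(X_k-\mathbb E[X_k|\mathcal F_{k^-}]\big)\prec\sigma\Big(\sum_{k\in I}\Lambda_k^2\Big)^{1/2}+\delta.
$$

**Proof.** Split the sum into residue classes modulo $2r$. Each class is a martingale with increments $O_\prec(\delta)$ and conditional variances $O_\prec(\Lambda_k^2\sigma^2)$. Truncate the increments, apply Freedman's inequality, and take a union bound over intervals and dyadic values of the variance. ∎

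### 2. The centre climbs the likelihood

Selection produces progress only if the cloud has some spread along $\nabla\ell$. The matrix $P_n$ is singular when $N\le d$, so no pointwise bound on this spread is available. We instead include the spread in the Lyapunov function.

**Lemma 4.** For every $\eta>0$, w.o.p., all $n/2\le k\le k'\le n$ satisfy
$$
\ell(\hat\theta_{k'})-\ell(\hat\theta_k)\ge n^{-\eta}\delta^2\sum_{j=k+1}^{k'}\big(|\nabla\ell(\hat\theta_j)|^2-n^\eta\delta\big)-n^\eta\delta. \tag{B1}
$$

**Proof.** Define
$$
\lambda=n^{-\eta}/\delta,\qquad V_k=\langle\ell,\ell\rangle_k,\qquad G_k=(\ell,\mu_k^N)+\lambda V_k,\qquad e_k=|\nabla\ell(\hat\theta_{k^-})|+\delta.
$$

*Jittering.* Folding adds an inward correction of size $O_\prec(\sigma)$, and only within $O_\prec(\sigma)$ of the face concerned. By A.4,
$$
\ell(\bar\theta_k^i)=a^i+p^i+O_\prec(\sigma^2),\qquad a^i=\ell(\theta_{k-1}^i)+\sigma_k\nabla\ell(\theta_{k-1}^i)\cdot\xi_k^i,\qquad p^i\ge0.
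$$
Let $\bar p$ be the average of the $p^i$. The variance of the $\ell(\bar\theta_k^i)$ is at least $\langle a,a\rangle-O_\prec(\delta)(\bar p+\sigma^2)$. Since $\lambda\delta=n^{-\eta}$, the gain $\bar p$ in the mean covers the corresponding loss in $\lambda V$. By A.2(i),
$$
\mathbb E[\langle a,a\rangle|\mathcal F_{k-1}]\ge V_{k-1}+c\sigma^2e_k^2-O_\prec(\sigma^2\delta^2).
$$
Jittering thus raises $G$, in conditional mean, by at least $c\lambda\sigma^2e_k^2-O_\prec(\sigma^2)$.

*Resampling.* By Lemma 2, the average of $\ell$ gains $V_{k^-}+O_\prec(\sigma\delta e_k)$ in conditional mean. The variance changes only at an active step. It then loses at most its current value, which is at most
$$
V_{k^-}+O_\prec(\sigma\delta e_k+\delta^2e_k\mathbf 1_{H_k}).
$$
W.o.p., $\lambda$ times the probability of an active step is at most $1$. The gain therefore covers the loss, up to $O_\prec(\sigma\delta e_k)$.

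Combining the two steps,
$$
\mathbb E[G_k-G_{k-1}|\mathcal F_{k^-}]\ge cn^{-\eta}\delta^2e_k^2-O_\prec(\sigma^2+\sigma\delta e_k).
$$
Lemma 3 applies to $G_k-G_{k-1}$ with $\Lambda_k=e_k$. Young's inequality absorbs $\sigma\delta\sum e_j$ and $\sigma(\sum e_j^2)^{1/2}$ into the positive term, giving
$$
G_{k'}-G_k\ge cn^{-\eta}\delta^2\sum e_j^2-Cn^{3\eta}\big(\delta^3(k'-k)+\delta\big).
$$
Finally, $G_k=\ell(\hat\theta_k)+O_\prec(\delta)$ and $e_j=|\nabla\ell(\hat\theta_j)|+O_\prec(\delta)$. Since $\eta$ is arbitrary, (B1) follows. ∎

### 3. Convergence to a critical point

Let $\alpha<3/4$, so that $n\delta^2$ grows as a positive power of $n$, and take $\eta$ small. By Borel–Cantelli, the preceding estimates almost surely hold for all large $n$. The critical set $\mathcal C$ is finite, and A.4 gives
$$
|\nabla\ell(\theta)|^2\ge c\operatorname{dist}(\theta,\mathcal C)^2\ge c'\operatorname{dist}(\ell(\theta),\ell(\mathcal C)). \tag{B2}
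$$

Consider a compact interval disjoint from $\ell(\mathcal C)$. By (B1), a late visit of $\ell(\hat\theta_k)$ to it lasts $o(k)$ steps and cannot cross it downwards. Since the increments tend to zero, $\ell(\hat\theta_k)$ converges to some $\ell_\infty\in\ell(\mathcal C)$.

Put $h_k=\ell(\hat\theta_k)-\ell_\infty$ and $b=n^{2\eta}\delta$. Suppose $|h_k|>2b$ at $k=\lfloor3n/4\rfloor$. Follow the path forwards if $h_k>0$ and backwards if $h_k<0$. While $|h_j|>b$, the summands in (B1) are at least $c|h_j|$. Along this path, $|h|$ therefore never falls more than $2n^\eta\delta$ below a value already visited. It stays above $b$ and doubles every $Cn^\eta\delta^{-2}$ steps. This is impossible over $n/4$ steps, because $\ell$ is bounded. Hence
$$
|h_n|\le n^{o(1)}\delta_n. \tag{B3}
$$

If $\mathcal C=\{\theta^*\}$, this argument uses only events holding w.o.p. In that case it gives
$$
|\hat\theta_n-\theta^*|\prec\sqrt{\delta_n}, \tag{B4}
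$$
which proves the upper bound in Theorem 2(b).

In general, (B1) and (B3) bound the average of $|\nabla\ell(\hat\theta_j)|^2$ over the last $\lceil\delta^{-2}\rceil$ steps by $n^{o(1)}\delta$. At one of these times, the centre is within $n^{o(1)}\sqrt\delta$ of $\mathcal C$.

Take a smooth $\chi$ equal to $1$ near $\mathcal C$ and to $0$ near $\partial D$. Apply Lemmas 2 and 3 to each component of $f=(\chi,\chi\theta)$. The conditional drift of $(f,\mu_j^N)$ is $O_\prec(\delta^2e_j+\sigma\delta)$ per step, and its fluctuation over the window is $O_\prec(\sqrt\delta)$. Thus $f(\hat\theta_j)$ varies by at most $n^{o(1)}\sqrt\delta$ in the window. It follows that
$$
\operatorname{dist}(\hat\theta_n,\mathcal C)\le n^{o(1)}\sqrt{\delta_n}.
$$
With Lemma 1, all particles converge to one critical point at the stated rate.

### 4. Exclusion of saddles and minima

Noise excludes unstable equilibria in classical stochastic approximation [15]. Here the gain matrix is random and possibly singular, so we use a test function.

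Let $\theta^\dagger\in\mathcal C$ not be a local maximizer, and put $Q(u)=\frac12u^\top\nabla^2\ell(\theta^\dagger)u$. Choose $\phi$ with $\phi'(t)=e^{K\operatorname{arsinh}t}$. Then
$$
\Delta\phi(Q)=\phi'(Q)\Big(\frac{K|\nabla Q|^2}{\sqrt{1+Q^2}}+\Delta Q\Big).
$$
This is at least $(cK-C)\phi'(Q)$ for $|u|\ge1$. On the unit ball it is at least $-CM$, where $M=\phi'(\max_{|u|\le1}Q)$.

As $Q$ is unbounded above, there is a ball $B$, centred at some $u_0$, on which $Q>\max_{|u|\le1}Q$. For $R>|u_0|+1$ and large $j$, the function $\chi_0=(R^2-|u-u_0|^2)_+^j$ has nonnegative Laplacian off $B$. Its Laplacian is positive on the closed unit ball.

Put $f=\phi(Q)+C'M\chi_0$. Choosing first $C'$ and then $K$ large gives
$$
\Delta f(u)\ge c(1+|u|)^{-2K}\quad\text{on }\mathbb R^d.
$$
The function $f$ and its first three derivatives grow at most polynomially.

Now set $\gamma=n^{-\eta}\sqrt\delta$ and $u=(\theta-\theta^\dagger)/\gamma$. Let $F_k$ be the particle average of $f(u)$. Consider a step at which the centre at time $k^-$ has $|u|\le n^{2\eta}$. By Taylor expansion and the interior case of Lemma 2,
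$$
\mathbb E[F_k-F_{k-1}|\mathcal F_{k^-}]=\frac{\sigma_k^2}{2\gamma^2}\Delta f(u)+\gamma^2\langle f,Q\rangle_{k^-}+O_\prec(n^{C\eta}\delta^{5/2}).
$$
Since $\phi$ increases, $\langle\phi(Q),Q\rangle\ge0$. The term $\gamma^2\langle\chi_0,Q\rangle$ is $O_\prec(\delta^2)$ and vanishes unless $|u|\le C$. It is dominated by the first term, because $\sigma^2/\gamma^2=n^{2\eta}\delta^2$. For small $\eta$, the drift is therefore at least $n^{-C\eta}\delta^2$.

If the particles converged to $\theta^\dagger$, then by Subsection 3 this would apply throughout $[n/2,n]$ for all large $n$. The total drift would be at least $n^{-C\eta}n\delta^2$. Lemma 3 bounds the fluctuation by $n^{C\eta}\sqrt{n\delta^2}$, while $|F_k|\le n^{C\eta}$. These bounds are incompatible for small $\eta$. Theorem 1 follows. ∎

### 5. Lower bounds

Choose a smooth $f$ equal to $|\theta-\theta^*|^2$ near $\theta^*$, positive elsewhere, and constant near $\partial D$. Put $a_n=\mathbb E(f,\mu_n^N)$.

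Since $f\circ\mathsf F$ is smooth, jittering adds at least $\sigma^2(d-o(1)-Ca_{n-1})$ to this expectation. Put $e=|\hat\theta_{n^-}-\theta^*|+\delta$. By Lemma 2, the conditional mean effect of resampling is $O_\prec(\delta^2e^2+\sigma\delta e)$. Also $\mathbb Ee^2\le Ca_{n-1}+n^{o(1)}\delta^2$. Young's inequality gives, for every small $\eta$ and all large $n$,
$$
a_n\ge(1-n^\eta\delta_n^2)a_{n-1}+c\sigma_n^2.
$$

If $\alpha\le3/4$, iterating over the last $\lfloor n^{-\eta}\delta^{-2}\rfloor$ steps gives $a_n\ge cn^{-\eta}\delta_n$. If $\alpha>3/4$, choose $\eta$ with $\sum_nn^\eta\delta_n^2<\infty$. Then $\liminf a_n>0$.

Since $a_n\le C\,\mathbb E|\hat\theta_n-\theta^*|^2+n^{o(1)}\delta_n^2$, Theorem 2 follows. ∎

## Appendix C: Proof of Theorem 3

The shape changes over $\delta^{-1}$ steps, and the scaled error over $\delta^{-2}$ steps. We separate them with blocks of length $T=\lceil\delta^{-3/2}\rceil$, using occupation measures in the manner of Kurtz [14].

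Work at times $|k-n|\le2r\delta^{-2}$, where $\sigma_k/\sigma=1+O(n^{-c})$. Define
$$
u_k=(\hat\theta_k-\theta^*)/\sqrt\delta,\qquad Z_k=\big((\theta_k^i-\hat\theta_k)/\delta\big)_i .
$$
Both are $O_\prec(1)$, by (B4) and Lemma 1. In particular, w.o.p. there is no folding.

### 1. Averaging the shape

For a block starting at $k_0$, let $\nu=T^{-1}\sum_{j=0}^{T-1}\operatorname{Law}(Z_{k_0+j}|\mathcal F_{k_0})$.

**Lemma 5.** The measure $\nu_N$ exists, is unique, is absolutely continuous and has a finite third moment. There is a deterministic $\epsilon_n\to0$ such that $|(\mathsf P,\nu)-\Gamma_N|\le\epsilon_n$ w.o.p.

**Proof.** Put $z=Z_{k^-}$ and $s_k=\nabla l_{k,r}(\theta^*)$. Off $H_k$, the scaled shape after jittering is $z+O_\prec(\sqrt\delta)$, and
$$
g_k^i=\text{const}+\delta\,s_k\cdot z^i+O_\prec(\delta^{3/2}). \tag{C1}
$$
By mixing and forgetting, $s_k$ may be replaced in conditional means by an independent copy of $\nabla l_0(\theta^*)$.

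*A moment bound.* Jittering adds at most $C\sigma^2$ to the mean of $\operatorname{tr}P$. If $m$ is the centre after jittering, resampling changes this mean by the expectation of
$$
S_k(|\cdot-m|^2)-|\hat\theta_k-m|^2.
$$
Replacing $m$ by $\hat\theta_{k^-}$ in the first term costs $O_\prec(\delta^2(\sigma+\delta\mathbf 1_{H_k}))$. Lemma 2 with $\Lambda=\delta$, together with (B4), then shows that this term has conditional mean $O_\prec(\delta^{7/2})$.

For the second term, (C1), unbiasedness and (A3) give, conditionally on $\mathcal F_{k^-}$,
$$
\mathbb E|\hat\theta_k-m|\ge\delta^2(c|z|^2-o(1)),\qquad \mathbb P(k\text{ active})\le C\delta(1+|z|).
$$
Resampling moves the centre only at active steps. Cauchy–Schwarz therefore gives $\mathbb E|\hat\theta_k-m|^2\ge\delta^3(c|z|^3-C)$.

Sum over $k^-\in[k_0,k_0+T)$. Since $\operatorname{tr}P\prec\delta^2$ and $T\delta^3\ge\delta^{3/2}$, we obtain
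$$
(|z|^3,\nu)\le C\quad\text{w.o.p.} \tag{C2}
$$

*The limiting equation.* By (C1), the cumulative weights satisfy $NW_i=i+\delta b_i+O_\prec(\delta^{3/2})$. The probabilities of active outcomes are thus $\delta$ times the rates in Section IV B, up to $O_\prec(\delta^{3/2})$. The order used is that of $z$, unless $\operatorname{dist}(z,\mathsf N)\le\delta^{1/4}$.

Jittering changes $h(Z)$ in conditional mean by $\delta(\mathcal Ah(z)+O(n^{-c})\|h\|_{C^3})$. Sum the increments of $h(Z_k)$ and divide by $T\delta$. W.o.p., for all $h\in C_c^\infty$,
$$
|(\mathcal Lh,\nu)|\le C\|h\|_\infty\int_{\operatorname{dist}(z,\mathsf N)\le\delta^{1/4}}|z|\,d\nu+n^{-c}\|h\|_{C^3}. \tag{C3}
$$

Take any sequence of measures satisfying (C2) and (C3). Along a subsequence they converge weakly, with their second moments, to some $\nu_\infty$. By (C3), $|(\mathcal Ah,\nu_\infty)|\le C\|h\|_\infty$. Hence $(1-\mathcal A)\nu_\infty$ is a finite signed measure. Convolving with the Brownian resolvent shows that $\nu_\infty$ is absolutely continuous.

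In particular $\nu_\infty(\mathsf N)=0$. As $\mathcal Lh$ is continuous off $\mathsf N$ and has at most linear growth, we may pass to the limit and get $(\mathcal Lh,\nu_\infty)=0$.

*Uniqueness.* Let $\pi$ be any probability solution with finite first moment. Let $\mathcal G$ be the Green kernel of the Brownian motion killed at rate $1+q$. Both $\pi$ and $(\pi+\pi\mathcal K)\mathcal G$ solve
$$
(1+q-\mathcal A)\mu=\pi+\pi\mathcal K
$$
in the sense of distributions, and both integrate $1+q$.

Their difference $\omega$ satisfies $(1+b-\mathcal A)\omega=(b-q)\omega$ for every $b>0$. The resolvent bound in total variation gives
$$
(1+b)\|\omega\|\le\int|b-q|\,d|\omega|\le b\|\omega\|+\int_{q>b}q\,d|\omega|.
$$
Letting $b\to\infty$ yields $\omega=0$.

Thus $(1+q)\pi$ is invariant for the Markov kernel $(1+q)^{-1}(I+\mathcal K)\mathcal G(1+q)$. Every transition law of this kernel is equivalent to Lebesgue measure. Its finite invariant measures are therefore proportional, so $\pi$ is unique.

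All the subsequential limits equal this measure $\nu_N$. This gives convergence uniformly over measures satisfying (C2) and (C3). ∎

Absolute continuity implies that $\Gamma_N$ is positive definite.

Next, partition time into successive blocks, giving length $\lceil\delta_{k_0}^{-3/2}\rceil$ to the block starting at $k_0$. The block averages of $P_k/\delta_k^2$ are $O_\prec(1)$, and their conditional means converge almost surely to $\Gamma_N$. The block lengths are $O(k_0^\alpha)$, so the martingale strong law gives $n^{-1}\sum_{k\le n}P_k/\delta_k^2\to\Gamma_N$.

### 2. The Gaussian limit

Let $f$ be smooth, with derivatives of polynomial growth. Let $F_k$ be the particle average of $f((\theta-\theta^*)/\sqrt\delta)$, so that $F_k=f(u_k)+O_\prec(\delta)$. Taylor expansion and the interior case of Lemma 2, with $\Lambda=\delta^{-1/2}$, give w.o.p.
$$
\mathbb E[F_k-F_{k-1}|\mathcal F_{k^-}]=\delta^2\Big[\tfrac12\Delta f(u_{k^-})-\nabla f(u_{k^-})\cdot\mathsf P(Z_{k^-})Ju_{k^-}+O(n^{-c})\Big].
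$$
Taking $f$ linear and using Lemma 3 shows that $u_k$ moves by $O_\prec(\delta^{1/4})$ within a block. The first $2r$ steps of a block contribute only $O_\prec(\delta^{3/2})$ to the mean given $\mathcal F_{k_0}$. With $u=u_{k_0}$, Lemma 5 therefore gives
$$
\mathbb E[f(u_{k_0+T})-f(u)|\mathcal F_{k_0}]=T\delta^2\Big[\tfrac12\Delta f(u)-\nabla f(u)\cdot\big(\Gamma_N+O(\epsilon_n)\big)Ju+O(n^{-c})\Big]. \tag{C4}
$$

First take $f(u)=u^\top Ju$. The bracket is then at most $C-cf(u)$. Iterating over about $r\delta^{-2}$ steps gives $\sup_n\mathbb E|\hat\theta_n-\theta^*|^2/\delta_n<\infty$.

Now let $\mathcal Q_t$ be the semigroup of $dU=-\Gamma_NJU\,dt+dB$. The eigenvalues of $\Gamma_NJ$ are positive, so the invariant law is $\mathcal N(0,\Sigma_N)$. For $f(u)=e^{\mathrm iv\cdot u}$, we have $\mathcal Q_tf(u)=c_te^{\mathrm iv_t\cdot u}$, with $|c_t|\le1$ and $|v_t|\le Ce^{-ct}$.

Apply (C4) to $\mathcal Q_tf$ in successive blocks ending at $n$, where $t$ is $\delta^2$ times the number of remaining steps. Telescope from $t\approx r$ to $t=0$. By the second moment bound, the total error is at most
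$$
C\epsilon_n\int_0^\infty e^{-ct}\,dt+Cr\,(n^{-c}+T\delta^2)\longrightarrow0.
$$
The initial term tends to $e^{-v^\top\Sigma_Nv/2}$. Hence so does $\mathbb Ee^{\mathrm iv\cdot u_n}$. Since $\sqrt{\delta_n}=\sigma_n^{1/3}$, this proves (1). ∎
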